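# One Arm per User Suffices: The Price of Local Privacy in Every Combinatorial Semi-Bandit

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Combinatorial Semi-Bandits (CSB) with $m$ arbitrarily dependent base arms under $\varepsilon$-Local Differential Privacy (LDP), $\varepsilon\le 1$. Chen et al. (2020) showed that asking each user about a single arm is worst-case optimal for one class of smooth rewards. We show that it is nearly optimal for *every* decision set and *every* reward function of the means, when the means are bounded away from 0 and 1. Any $\varepsilon$-LDP algorithm can be converted into one that collects a single randomized bit about a single arm per round. The conversion multiplies the regret by $O(\ln m)$ and adds a term logarithmic in the horizon $T$. Hence the long-run minimax regret of each private problem is determined by a non-private game with $\varepsilon^2T$ rounds and one observed arm per round. The additive term is exponential in the size of a super arm, and we prove that nearly exponential growth is necessary. For gap-dependent regret we remove both losses: when the best super arm is unique, an explicit linear program gives the optimal coefficient of $\ln T$ up to an absolute constant.

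## 1 Introduction

In CSB, a server repeatedly chooses a super arm, which is a set of at most $K$ out of $m$ base arms, and a fresh user generates an outcome for each chosen arm. The model covers routing, matching and list recommendation (Chen et al., 2016; Kveton et al., 2015). Under LDP, the user must randomize these $K$ numbers before sending anything. Local privacy usually becomes more expensive as the dimension of the data grows, so the basic question is how much it costs here.

Chen et al. (2020) studied this question for two smoothness classes. For $B_\infty$-bounded smooth rewards, they let the user report only the least observed arm and obtained the optimal worst-case regret $\Theta(mB_\infty^2\ln T/(\varepsilon^2\Delta))$, where $\Delta$ is the smallest gap. For $B_1$-bounded smooth rewards, their upper and lower bounds differ by a factor $K$, and they suggested that such rewards may require feedback on all chosen arms.

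A worst-case rate over a class says little about a given problem. The server may ask about any function of the $K$ outcomes, and may choose that function adaptively. One would expect the best questions to depend on the decision set and the reward. We show that, in the long run, questions about single arms are essentially all that is needed.

**Main Difficulty:** LDP lower bounds are usually proved by designing a hard instance for one loss function. Here the decision set and the loss are arbitrary, so we must compare the two kinds of feedback directly. For a fixed family of outcome distributions, a general question can be far more informative than any single arm, so the hard dependence structure has to defeat all questions at once. Moreover, observing an arm requires playing a super arm that contains it. The comparison must therefore be made online, and it must respect how often each super arm is played.

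**Our Contributions:** Let the *probe game* be the non-private problem in which the learner sees one arm of the chosen super arm, with unit Gaussian noise.

**(1)** Every $\varepsilon$-LDP algorithm can be simulated in the probe game. After a start-up phase, each play of a super arm costs $O(\varepsilon^2\ln m)$ probes with that same super arm (Theorem 2). This gives the near-optimality of one-arm reports and characterizes the minimax regret of every problem (Theorem 1).

**(2)** A large start-up cost is unavoidable. For some problems, one-arm reports lose a factor $\sqrt{K/\ln T}$ until $T$ is exponential in $K$ (Theorem 3).

**(3)** For every continuous reward, the optimal coefficient of $\ln T$ at a mean vector $\mu$ with a unique best super arm is $\Theta(\mathcal C(\mu)/\varepsilon^2)$, where $\mathcal C(\mu)$ is the value of a linear program (Theorems 4 and 5).

| Quantity | Chen et al. (2020) | This paper |
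|---|---|---|
| Optimality of one-arm reports | worst case over the $B_\infty$ class | each decision set and reward |
| Coefficient of $\ln T$ | worst case: tight for $B_\infty$, gap $K$ for $B_1$ | $\Theta(\mathcal C(\mu)/\varepsilon^2)$ for each problem |
| Minimax regret | not treated | reduced to the probe game for each problem |

*Table 1. Summary of results under $\varepsilon$-LDP.*

Section 2 gives the model. Section 3 proves the reduction, Section 4 treats gap-dependent regret, and Section 5 concludes.

### 1.1 Other Related Work

Locally private multi-armed bandits were studied by Gajane et al. (2018), Basu et al. (2019) and Ren et al. (2020). Wang et al. (2021) give worst-case bounds for cascading bandits and CSB under approximate LDP. Chen and Rakhlin (2025) analyze general locally private decision problems through a decision-estimation coefficient. Their upper bounds pay for the log-size of the model class and their lower bounds do not, so they do not determine the dependence on dimension.

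Sampling one coordinate is a familiar LDP mechanism (Nguyên et al., 2016). Earlier optimality results concern particular tasks or restricted protocols. Edmonds et al. (2020) characterize non-interactive linear query release. Rohde and Steinberger (2020), Duchi and Ruan (2024) and Steinberger (2024) characterize the estimation of scalar parameters. We are not aware of an earlier reduction to single coordinates that holds for all losses.

Several of our tools are borrowed. We simulate a private channel by rejection sampling as in Kasiviswanathan et al. (2011), and we use a sequential form of the comparison of linear normal experiments (Hansen and Torgersen, 1974). Lemma 4 is a multiscale version of the Gaussian proof of the little Grothendieck inequality (see Pisier, 2012). Lemma 3 solves an online semidefinite covering problem (cf. Elad et al., 2016) with the exponential potential of Aspnes et al. (1997). Section 4 follows the framework of Graves and Lai (1997) and the explore-and-test design of Lattimore and Szepesvári (2017). Like Edmonds et al. (2020), we build hard distributions from a dual solution.

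## 2 Preliminaries

Throughout, $0<\varepsilon\le1$ and $\ell=\ln(em)$. The letters $C,c$ denote positive absolute constants that may change from line to line. A *sign* is a $\{\pm1\}$-valued random variable. Algorithms know their horizon.

### 2.1 Combinatorial Semi-Bandits

The decision set $\mathcal S$ is a family of nonempty subsets of $[m]$, each of size at most $K$, whose union is $[m]$. Let $\mathcal F$ be the family of all nonempty subsets of super arms, and put
$$F=|\mathcal F|\le\min\{2^m,\,2^K|\mathcal S|\}.$$

Outcomes $X_t\in[0,1]^m$ are drawn i.i.d. from an unknown distribution $\mathcal D$ with mean $\mu$. The coordinates of $X_t$ may be arbitrarily dependent. We write $\theta=2\mu-1$.

The reward is a known function $r_\mu(S)$. Gaps are $\Delta_\mu(S)=\max_{S'}r_\mu(S')-r_\mu(S)$, and $\Delta_{\max}$ is an upper bound on all gaps. If $N_S$ is the number of plays of $S$, define
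$$\mathrm{Reg}_{\mathcal D}(\mathcal A,T)=\sum_S\Delta_\mu(S)\,\mathbb E N_S,\qquad \mathrm{Reg}_\mu(\mathcal A,T)=\sup_{\mathcal D\text{ with mean }\mu}\mathrm{Reg}_{\mathcal D}(\mathcal A,T).$$
The reward is *$B_p$-bounded smooth* if $|r_\mu(S)-r_\lambda(S)|\le B_p\|\mu_S-\lambda_S\|_p$. Our main results assume neither smoothness nor monotonicity.

### 2.2 Local Differential Privacy

A channel $Q$ is $\varepsilon$-LDP if $Q(E\mid x)\le e^\varepsilon Q(E\mid x')$ for all inputs $x,x'$ and events $E$. In round $t$, an *$\varepsilon$-LDP algorithm* uses the past to choose $S_t$ and an $\varepsilon$-LDP channel $Q_t$ on $[0,1]^{S_t}$. It then receives a draw from $Q_t(\cdot\mid X_{t,S_t})$. Its *transcript* lists these choices and reports.

**Definition 1.** A *one-arm algorithm* chooses $S_t$ and $i\in S_t$, and receives a sign with conditional mean $\kappa(2X_{t,i}-1)$, where $\kappa=\tanh(\varepsilon/2)$.

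This is randomized response, so it is $\varepsilon$-LDP. We have $0.46\varepsilon\le\kappa\le\varepsilon/2$. The behavior of a one-arm algorithm depends on $\mathcal D$ only through $\mu$.

**Definition 2.** In the *probe game*, the learner plays a super arm $S$, names $i\in S$, and observes an independent draw from $N(\theta_i,1)$. We call this a *probe of $i$ with $S$*. Regret is defined as above.

We need two exact conversions between signs and Gaussians. They are proved in Appendix A.

**Lemma 1.** *Each of the following can be done exactly, with an expected number of i.i.d. inputs at most $C$, without knowing $x\in[-1,1]$.*

*(a) From signs with mean $x$, generate a draw from $N(x,1)$.*

*(b) From draws from $N(x,\varepsilon^{-2})$, generate a sign with mean $x\tanh\varepsilon$.*

**Lemma 2.** *For every probe algorithm $\mathcal B$ with horizon $n\ge\varepsilon^2T$, there is a one-arm algorithm $\mathcal A'$ with $\mathrm{Reg}_\mu(\mathcal A',T)\le C\varepsilon^{-2}\,\mathrm{Reg}_\mu(\mathcal B,n)$ for all $\mu$ and all rewards.*

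*Proof.* To answer a probe of $i$ with $S$, play $S$ and collect reports on $i$. Use Lemma 1(a) to generate $\lceil\kappa^{-2}\rceil$ draws from $N(\kappa\theta_i,1)$. Average them, divide by $\kappa$, and add noise to reach variance 1. This takes at most $C\varepsilon^{-2}$ rounds in expectation. Pad with plays of $S$ so that it always takes at least $\varepsilon^{-2}$ rounds. The whole run then lasts at least $T$ rounds, and stopping at $T$ can only reduce the regret. ∎

## 3 General CSB with Local Privacy Guarantee

### 3.1 A Reduction to One-Arm Reports

For a set $\Theta$ of mean vectors, let $R^{\rm LDP}_\varepsilon(T)$ and $R^{\rm probe}(n)$ be the minimax values of $\sup_{\mu\in\Theta}\mathrm{Reg}_\mu$ over $\varepsilon$-LDP algorithms and over probe algorithms, respectively.

**Theorem 1.** *Fix any decision set and $\tau\in(0,1/4]$, and let $b=F^3\tau^{-2}\ln(4FT)$.*

*(i) For every $\varepsilon$-LDP algorithm $\mathcal A$ there is a one-arm algorithm $\mathcal A'$ such that, for all rewards and all $\mu\in[\tau,1-\tau]^m$ simultaneously,*
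$$\mathrm{Reg}_\mu(\mathcal A',T)\le C\ell\left(\mathrm{Reg}_\mu(\mathcal A,T)+\frac{b\,\Delta_{\max}}{\varepsilon^2}\right).$$

*(ii) For every reward and every $\Theta\subseteq[\tau,1-\tau]^m$,*
$$\frac{R^{\rm probe}(\lceil\ell\varepsilon^2T\rceil)}{C\ell\varepsilon^2}-\frac{b\,\Delta_{\max}}{\varepsilon^2}\;\le\;R^{\rm LDP}_\varepsilon(T)\;\le\;\frac{C\,R^{\rm probe}(\lceil\varepsilon^2T\rceil)}{\varepsilon^2}.$$

For example, suppose $R^{\rm probe}(n)\sim\gamma\sqrt n$, where $\gamma>0$ carries all dependence on the problem. Then for large $T$,
$$\frac{c\,\gamma\sqrt T}{\varepsilon\sqrt{\ell}}\le R^{\rm LDP}_\varepsilon(T)\le\frac{C\gamma\sqrt T}{\varepsilon}.$$
So the dimension-dependent price of local privacy is, up to $\sqrt\ell$, the non-private price of seeing one arm instead of $K$.

Theorem 1 follows from a statement that does not mention rewards.

**Theorem 2.** *Let $\mathcal A$ be an $\varepsilon$-LDP algorithm with horizon $T$, let $\tau\in(0,1/4]$, and let $\delta\in(0,1/2]$. There are a procedure* Sim *in the probe game and numbers $b_S\ge0$ with $\sum_Sb_S\le F^3\tau^{-2}\ln(2F/\delta)$ for which the following holds. For each $\mu\in[\tau,1-\tau]^m$, on an extension of the probability space, there is an event $\mathcal E$ of probability at least $1-\delta$ such that, conditionally on $\mathcal E$:*

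*(a)* Sim *halts, and its output is distributed as the transcript of $\mathcal A$ on a randomly chosen distribution whose mean is exactly $\mu$.*

*(b) For every $S$, the expected number of probes made with $S$ is at most $C\ell\,(\varepsilon^2\,\mathbb E[N_S\mid\mathcal E]+b_S)$, where $N_S$ counts the plays of $S$ in the output.*

Since Sim reproduces the whole transcript, the theorem also applies to estimation, testing and best-arm identification. If there is only one super arm, which is ordinary LDP inference on the cube, the factor $\ell$ can be dropped (see the end of Appendix B).

*Proof of Theorem 1.* Take $\delta=1/(2T)$ and $n=\lceil\ell\varepsilon^2T\rceil$. Let $\mathcal B$ run Sim and then play each $S$ for $\lceil\ell\varepsilon^2N_S\rceil$ further rounds. This fills at least $n$ rounds, and we stop after $n$.

The complement of $\mathcal E$ costs at most $\delta n\Delta_{\max}\le\ell\Delta_{\max}$. By (a), $\sum_S\Delta_\mu(S)\,\mathbb E[N_S\mid\mathcal E]\le\mathrm{Reg}_\mu(\mathcal A,T)$. Hence (b) and $|\mathcal S|\le b$ give
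$$\mathrm{Reg}_\mu(\mathcal B,n)\le C\ell\left(\varepsilon^2\,\mathrm{Reg}_\mu(\mathcal A,T)+b\,\Delta_{\max}\right).$$
This proves the lower bound in (ii). Lemma 2 gives (i) and the upper bound in (ii). ∎

### 3.2 Construction of the Simulator

The simulator makes $\mathcal A$ face a distribution whose higher-order correlations are slightly random. These correlations contaminate the answers to all nonlinear questions. The information about the mean that survives can be bought with probes.

Rescale outcomes to $[-1,1]^m$ and let $\chi_A(y)=\prod_{i\in A}y_i$. A *query* is a pair $(S,f)$ with $S\in\mathcal S$ and $f:[-1,1]^S\to[-1,1]$. Its Fourier vector $\hat f\in\mathbb R^{\mathcal F}$ is
$$\hat f(A)=\mathbb E[f(y_S)\chi_A(y)],\qquad y\text{ uniform on }\{\pm1\}^m.$$
It vanishes unless $A\subseteq S$. A *lift* of $v\in\mathbb R^m$ is any $u\in\mathbb R^{\mathcal F}$ with $u(\{i\})=v_i$ for all $i$. A sequence of queries $(S_s,f_s)$ defines positive semidefinite matrices $H_t$ by
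$$v^\top H_tv=\min_{u\text{ a lift of }v}\ \sum_{s\le t}\langle\hat f_s,u\rangle^2.\tag{1}$$

The next lemma is the core of the argument. It is proved in Appendix B.

**Lemma 3.** *There is a deterministic online rule that, for any sequence of queries, maintains numbers $x_{s,i}(t)\ge0$ for $s\le t$ and $i\in S_s$. They are nondecreasing in $t$ and satisfy*
$$\sum_{i\in S_s}x_{s,i}(t)\le C\ell\quad\text{for all }s\le t,\qquad H_t\preceq\operatorname{diag}\Big(\sum_{s\le t:\,i\in S_s}x_{s,i}(t)\Big)_{i\in[m]}.$$

*Proof of Theorem 2.* We first describe an ideal process, and then reproduce it with probes.

**Step 1: a random distribution with the right mean.** Put $n_0=\lceil F^2\tau^{-2}\ln(2F/\delta)\rceil$ and $n_1=\lceil n_0/\varepsilon^2\rceil$. Probe every arm $n_0$ times. Let $\hat\theta$ be the empirical means, clipped to $[-(1-2\tau),1-2\tau]$, and let $v=\theta-\hat\theta$.

Let $u$ be the random lift of $v$ whose entries $u(A)$, $|A|\ge2$, are independent $N(0,1/(\varepsilon^2n_1))$. Define the signed measure
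$$P_u=(1-2\tau)\,\delta_{\hat\theta/(1-2\tau)}+2^{-m}\sum_{y\in\{\pm1\}^m}\Big(2\tau+\sum_{A\in\mathcal F}u(A)\chi_A(y)\Big)\delta_y ,$$
where $\delta_y$ is the point mass at $y$. It has total mass 1 and mean $\hat\theta+v=\theta$. It is a probability measure on the event $\mathcal E=\{\|u\|_1\le2\tau\}$. Gaussian tails give
$$\Pr(\mathcal E^c)\le2F\exp(-2n_0\tau^2/F^2)\le\delta.$$

Write $P_uf$ for the integral of a query $f$. Then $P_uf=a(f)+\langle\hat f,u\rangle$, where $a(f)$ is computable from $f$ and $\hat\theta$. In the ideal process, each query is answered by an independent draw from $N(P_uf,\varepsilon^{-2})$.

**Step 2: running $\mathcal A$ from queries.** Suppose $\mathcal A$ chooses $S$ and $Q$. The measure $P_u$ lives on a known finite set. Fix a point $y_0$ of that set. For each $y$ in it, let $q(\cdot\mid y)\in[e^{-\varepsilon},e^\varepsilon]$ be the density of $Q(\cdot\mid y_S)$ with respect to $Q(\cdot\mid y_{0,S})$.

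Draw $Z\sim Q(\cdot\mid y_{0,S})$ and set
$$f_Z(y)=\frac{q(Z\mid y)-\cosh\varepsilon}{\sinh\varepsilon}\in[-1,1],$$
extended by zero to other inputs. Repeat the query $(S,f_Z)$ and apply Lemma 1(b) to the answers. Accept $Z$ if the resulting sign is $+1$, and otherwise start again with a new $Z$.

Condition on $(\hat\theta,u)$ in $\mathcal E$. The acceptance probability given $Z$ is $P_u\,q(Z\mid\cdot)/(2\cosh\varepsilon)$. So the accepted $Z$ has exactly the law of a report from a user drawn from $P_u$, and the expected number of trials is $2\cosh\varepsilon<4$. Thus the ideal process satisfies (a), and it makes at most $C\,\mathbb E[N_S\mid\mathcal E]$ queries on $S$ in expectation. Outside $\mathcal E$ it is still well defined, although it need not halt.

**Step 3: integrating out the correlations.** For each $A\in\mathcal F$ with $|A|\ge2$, prepend $n_1$ formal queries $(S,\chi_A)$ to the query sequence, using a fixed super arm $S\supseteq A$. Put $Y_s=0$ for these. For an actual query, let $Y_s$ be its answer minus $a(f_s)$.

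The *visible history* consists of $\hat\theta$, the randomness used by $\mathcal A$ and by Step 2, and the answers so far. Given this history, $(u(A))_{|A|\ge2}$ is Gaussian. Its covariance does not depend on $v$, and its mean is affine in $v$. So the next actual answer has conditional law
$$Y_t\sim N\big(o_t+\sigma_t\langle h_t,v\rangle,\ \sigma_t^2\big),\tag{2}$$
where $o_t\in\mathbb R$, $\sigma_t>0$ and $h_t\in\mathbb R^m$ are computable from the visible history. Put $h_s=0$ for formal queries.

Fix the observed queries and answers, and regard their likelihood as a function of $v$. It is the product of the densities (2). It is also proportional to the integral of
$$\exp\Big(-\frac{\varepsilon^2}{2}\sum_{s\le t}\big(Y_s-\langle\hat f_s,u\rangle\big)^2\Big)$$
over all lifts $u$ of $v$, because the formal queries supply the prior. This Gaussian integral is proportional to the maximum of its integrand. Comparing the terms quadratic in $v$ gives
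$$\sum_{s\le t}h_sh_s^\top=\varepsilon^2H_t.\tag{3}$$

**Step 4: sampling (2) with probes.** Sim feeds the queries to Lemma 3. Before answering query $t$, it raises the number of probes of $i$ with $S$ made since Step 1 to
$$\Big\lceil\varepsilon^2\sum_{s\le t:\,S_s=S}x_{s,i}(t)\Big\rceil\qquad\text{for all }S\text{ and }i\in S.\tag{4}$$

It stores unused information in a vector $U$ and a matrix $\Sigma$, both initially zero. The invariant is that $U\sim N(\Sigma v,\Sigma)$ given the visible history. A probe of $i$ with result $\xi$ adds $(\xi-\hat\theta_i)e_i$ to $U$ and $e_ie_i^\top$ to $\Sigma$, where $e_i$ is the $i$-th basis vector. This preserves the invariant, since the choice of probes depends only on the visible history.

Each answered query $s$ will subtract $h_sh_s^\top$ from $\Sigma$. By (3), (4) and Lemma 3, we therefore have $\Sigma\succeq hh^\top$ for $h=h_t$ when query $t$ is to be answered. Hence $h$ lies in the range of $\Sigma$ and $h^\top\Sigma^+h\le1$, where $\Sigma^+$ is the pseudoinverse. Using fresh noise, set
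$$\zeta=h^\top\Sigma^+U+N(0,\,1-h^\top\Sigma^+h),\qquad U'=U-h\zeta,\qquad\Sigma'=\Sigma-hh^\top.$$
Then $\zeta\sim N(\langle h,v\rangle,1)$ and $\operatorname{Cov}(U,\zeta)=h$. So $U'$ is independent of $\zeta$ and has law $N(\Sigma'v,\Sigma')$. Sim answers $Y_t=o_t+\sigma_t\zeta$ and continues with $(U',\Sigma')$.

By induction, the visible history of Sim has the same law as in the ideal process. Both the output and the probe counts are functions of this history. We may therefore adjoin $u$ with its ideal conditional law, which defines $\mathcal E$ and proves (a).

Finally, by (4) and Lemma 3, the probes with $S$ after Step 1 number at most $K+C\ell\varepsilon^2\cdot\#\{s:S_s=S\}$. Step 2 bounds the actual queries. The formal queries, the rounding and Step 1 contribute at most $C\ell\varepsilon^2Fn_1+K|\mathcal S|+mn_0\le C\ell Fn_0$ probes in total. This proves (b). ∎

### 3.3 Lower Bound on the Additive Term

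The additive term in Theorem 1 is logarithmic in $T$ but exponential in $K$. This reflects a real advantage of general reports at short horizons.

**Theorem 3.** *For every $d\ge2$ there is a CSB problem with $m=K=3d$ and a monotone reward with $B_1=4$ such that the following holds for $\Theta=[1/4,3/4]^m$ and $5d/\varepsilon^2\le T\le2^d$. We have*
$$R^{\rm LDP}_\varepsilon(T)\le\frac{C\sqrt{dT\ln T}}{\varepsilon},$$
*whereas every one-arm algorithm has regret at least $d\sqrt T/(7\varepsilon)-d$ at some $\mu\in\Theta$.*

The proof is in Appendix C. Taking $\varepsilon=1$ and $\ln T\approx cd/\ln^2d$ shows that the factor $F^3$ in Theorem 1, which is $2^{O(K)}$ for this problem, cannot be replaced by $\exp(o(K/\ln^2K))$.

## 4 Gap-Dependent Regret with Local Privacy Guarantee

For the coefficient of $\ln T$, neither the factor $\ell$ nor the additive term is needed. In this section $\Theta=[1/4,3/4]^m$, and $r_\mu(S)$ is continuous in $\mu$. An algorithm is *consistent* if its regret is $o(T^a)$ for every $a>0$ and every distribution with mean in $\Theta$.

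Let $\mu\in\Theta$ have a unique best super arm $S^*$. For $i\notin S^*$, let $\Delta_i=\min_{S\ni i}\Delta_\mu(S)>0$. Define
$$\mathrm{Alt}(\mu)=\{\lambda\in\Theta:\ \lambda_{S^*}=\mu_{S^*},\ \Delta_\lambda(S^*)>0\},$$
$$\mathcal C(\mu)=\min_{w\ge0}\Big\{\sum_{i\notin S^*}\Delta_iw_i\ :\ \sum_{i\notin S^*}w_i(\lambda_i-\mu_i)^2\ge1\ \text{ for all }\lambda\in\mathrm{Alt}(\mu)\Big\}.\tag{5}$$
By continuity, $\mathrm{Alt}(\mu)$ is bounded away from $\mu$, so $\mathcal C(\mu)$ is finite. We show that the optimal regret is $\Theta(\mathcal C(\mu)\ln T/\varepsilon^2)$. Two examples illustrate the formula.

*Smoothness does not determine the price of privacy.* Take $m/K$ disjoint super arms of size $K$. Let the means be $1/2$ on $S^*$ and $1/2-\Delta$ elsewhere, with $0<\Delta\le1/4$. Both $\min_{i\in S}\mu_i$ and $\max_{i\in S}\mu_i$ have $B_\infty=1$, and without privacy UCB has regret $O(m\ln T/(K\Delta))$ for both. Yet (5) equals $(m/K-1)/\Delta$ for the minimum and $(m-K)/\Delta$ for the maximum.

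*The $B_1$ class.* If $S$ beats $S^*$ at $\lambda\in\mathrm{Alt}(\mu)$, then $\Delta_\mu(S)\le B_1\sqrt K\,\|\lambda_S-\mu_S\|_2$. So $w_i=KB_1^2/\Delta_i^2$ is feasible, and $\mathcal C(\mu)\le\sum_{i\notin S^*}KB_1^2/\Delta_i$. On these instances the coefficient of $\ln T$ is therefore at most linear in $K$, whereas Chen et al. (2020) conjectured a quadratic worst case.

### 4.1 Upper Bound

**Theorem 4.** *There is a consistent one-arm algorithm $\mathcal A$ such that, for every $\mu\in\Theta$ with a unique best super arm,*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_\mu(\mathcal A,T)}{\ln T}\le\frac{C\,\mathcal C(\mu)}{\varepsilon^2}.$$

By Lemma 2, it suffices to give a probe algorithm with horizon $T$. After rescaling and adding noise, a probe of $i$ has law $N(\mu_i,1)$. Let $L=\ln T$, and let $\omega$ be a common modulus of continuity, in the sup norm, of the functions $\lambda\mapsto\Delta_\lambda(S)$ on $\Theta$.

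**Algorithm 1.**

1. Probe every arm $\lceil\sqrt L\rceil$ times, and clip the empirical means to get $\tilde\mu\in\Theta$. Let $\hat S$ be optimal for $\tilde\mu$. Let $S^i$ attain $\tilde\Delta_i=\min_{S\ni i}\Delta_{\tilde\mu}(S)$.
2. Probe every $i\in\hat S$ with $\hat S$ for $\lceil L^4\rceil$ rounds, getting means $\check\mu_i$. Let $\hat\Lambda$ be the set of $\lambda\in\Theta$ with $\max_{i\in\hat S}|\lambda_i-\check\mu_i|\le1/L$ and $\Delta_\lambda(\hat S)>\omega(2/L)$.
3. Choose $w\in[0,L]^{[m]\setminus\hat S}$ to minimize $\sum_i\tilde\Delta_iw_i$ subject to $\sum_iw_i(\lambda_i-\tilde\mu_i)^2\ge1$ for all $\lambda\in\hat\Lambda$. If this is infeasible, go to step 5.
4. Probe every $i\notin\hat S$ with $S^i$ for $n_i=\lfloor9Lw_i\rfloor+1$ rounds, getting means $\hat\mu_i$. If $\sum_in_i(\hat\mu_i-\tilde\mu_i)^2\le L$, commit to $\hat S$.
5. Otherwise, probe every arm $\lceil L^2\rceil$ more times and commit to the best super arm for these clipped means.

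*Proof of Theorem 4.* Asymptotic notation refers to $T\to\infty$ with the instance fixed. Given steps 1–3, the variable $\Xi=\sum_in_i(\hat\mu_i-\mu_i)^2$ is chi-square with at most $m$ degrees of freedom. Hence $\Pr(\Xi\ge x)\le2^{m/2}e^{-x/4}$. Put $\Xi=0$ if step 4 is skipped. Call step 2 *accurate* if all its errors are at most $1/L$. This fails with probability $o(1/T)$.

*Consistency.* Exploration takes $O(L^4)$ rounds, and step 5 errs with probability $o(1/T)$. Suppose that $\hat S$ is suboptimal and step 2 is accurate. For large $T$ we have $\mu\in\hat\Lambda$, so in step 4, $\sum_in_i(\mu_i-\tilde\mu_i)^2\ge9L$. By the triangle inequality, passing the test then requires $\Xi\ge4L$, which has probability $O(1/T)$. Thus the expected regret after committing is $O(1)$, and the total is $O(L^4)$.

*The coefficient.* Let $S^*$ be unique. With probability $1-o(L^{-4})$, we have $\|\tilde\mu-\mu\|_\infty\le L^{-1/8}$, step 2 is accurate, and $\Xi\le L/4$. Exploration outside this event costs $o(1)$. On the event, for large $T$, we have $\hat S=S^*$, $\Delta_\mu(S^i)=\Delta_i$ and $\tilde\Delta_i=\Delta_i+o(1)$.

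For $\lambda\in\hat\Lambda$, replacing $\lambda_{S^*}$ by $\mu_{S^*}$ moves $\lambda$ by at most $2/L$, and so yields a point of $\mathrm{Alt}(\mu)$. Hence twice an optimizer of (5) is feasible in step 3 for large $T$. It follows that $\sum_i\Delta_iw_i\le(2+o(1))\,\mathcal C(\mu)$.

In particular $w$ is bounded, so $\sum_in_i(\mu_i-\tilde\mu_i)^2=o(L)$ and the test passes. Step 1 costs $O(\sqrt L)$ and step 2 costs nothing. The probe regret is therefore at most $(18\,\mathcal C(\mu)+o(1))L$, and Lemma 2 finishes the proof. ∎

### 4.2 Lower Bound

**Theorem 5.** *For every $\mu\in\Theta$ with a unique best super arm, there is a distribution $\mathcal D$ with mean $\mu$ such that every consistent $\varepsilon$-LDP algorithm satisfies*
$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_{\mathcal D}(\mathcal A,T)}{\ln T}\ge\frac{\mathcal C(\mu)}{512\,\varepsilon^2}.$$

The hard distribution hides each alternative among decoys. Every outcome already contains a Poisson number of shifts toward each alternative, and an alternative merely adds one more.

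*Proof.* We may assume $\mathcal C(\mu)>0$.

**Dual weights.** Each point of the compact set $\{w\ge0:\sum_i\Delta_iw_i\le\mathcal C(\mu)/2\}$ violates some constraint of (5), and violation is an open condition. So finitely many constraints already force a value of at least $\mathcal C(\mu)/2$. By linear programming duality, there are a finite set $\Lambda\subseteq\mathrm{Alt}(\mu)$ and weights $p_\lambda>0$ with
$$\sum_{\lambda\in\Lambda}p_\lambda\ge\frac{\mathcal C(\mu)}2,\qquad\sum_{\lambda\in\Lambda}p_\lambda(\lambda_i-\mu_i)^2\le\Delta_i\quad(i\notin S^*).\tag{6}$$

**The distributions.** The function $\alpha(x)=\arcsin\big(\tfrac83(x-\tfrac12)\big)$ is 4-Lipschitz on $[1/4,3/4]$. Put $d_{\lambda,i}=\alpha(\lambda_i)-\alpha(\mu_i)$. Let $\Pi_\lambda^+,\Pi_\lambda^-$, for $\lambda\in\Lambda$, be independent Poisson processes of rate $p_\lambda$. For $i\notin S^*$, set
$$t_i=\frac1{64\Delta_i},\qquad Z_i=\sum_\lambda d_{\lambda,i}\big(\Pi^+_\lambda(t_i)-\Pi^-_\lambda(t_i)\big).$$
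For $i\in S^*$, set $Z_i=0$. Each $Z_i$ is symmetric, and (6) gives $\mathbb EZ_i^2\le1/2$. Hence $\rho_i=\mathbb E\cos Z_i\ge3/4$.

Let $\mathcal D$ be the law of the vector
$$X_i=\frac12+\frac3{8\rho_i}\sin\big(\alpha(\mu_i)+Z_i\big)\in[0,1].$$
Let $\mathcal D_\lambda$ be its law when $\Pi^+_\lambda$ receives one extra point at time 0, which adds $d_{\lambda,i}$ to each $Z_i$. Since $\mathbb E\sin(a+Z_i)=\rho_i\sin a$, the means of $\mathcal D$ and $\mathcal D_\lambda$ are exactly $\mu$ and $\lambda$.

**Information in one round.** Fix $S\ne S^*$ and let $t_S=1/(64\Delta_\mu(S))$. Then $t_S\le t_i$ for all $i\in S\setminus S^*$. So $X_S$ is a function of the counts $J_\lambda=\Pi_\lambda^+(t_S)$ and of randomness independent of them. Passing to $\mathcal D_\lambda$ increases $J_\lambda$ by one.

Put $a_\lambda=p_\lambda t_S$. The Poisson identity $\mathbb E\varphi(J_\lambda+1)=\mathbb E[\varphi(J_\lambda)J_\lambda]/a_\lambda$ shows that, for bounded $f=f(X_S)$,
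$$\sqrt{a_\lambda}\,(\mathbb E_\lambda f-\mathbb Ef)=\mathbb E\Big[f\cdot\frac{J_\lambda-a_\lambda}{\sqrt{a_\lambda}}\Big].$$
The normalized counts are centered and orthonormal, so Bessel's inequality gives
$$\sum_\lambda p_\lambda(\mathbb E_\lambda f-\mathbb Ef)^2\le64\,\Delta_\mu(S)\operatorname{Var}f.\tag{7}$$

Now take any $\varepsilon$-LDP channel on $X_S$, with output laws $\nu$ under $\mathcal D$ and $\nu_\lambda$ under $\mathcal D_\lambda$. Its densities $q(z\mid x)$ with respect to $\nu$ lie in $[e^{-\varepsilon},e^\varepsilon]$. Under $\mathcal D$, the variable $q(z\mid X_S)$ has mean 1 and variance at most $\sinh^2\varepsilon$. Bounding KL by the $\chi^2$ divergence and applying (7),
$$\sum_\lambda p_\lambda\mathrm{KL}(\nu\,\|\,\nu_\lambda)\le e^\varepsilon\int\sum_\lambda p_\lambda\big(\mathbb E_\lambda q(z\mid X_S)-1\big)^2\,d\nu(z)\le256\,\varepsilon^2\Delta_\mu(S).$$
Here we used $e^\varepsilon\sinh^2\varepsilon\le4\varepsilon^2$. For $S=S^*$ all these divergences vanish.

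**Change of measure.** Let $\mathbb P$ and $\mathbb P_\lambda$ be the laws of the transcript. The chain rule gives
$$\sum_\lambda p_\lambda\mathrm{KL}(\mathbb P\,\|\,\mathbb P_\lambda)\le256\,\varepsilon^2\,\mathrm{Reg}_{\mathcal D}(\mathcal A,T).$$
The Bretagnolle–Huber inequality and consistency give, for every $a>0$,
$$\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P_\lambda)}\le\mathbb P(N_{S^*}\le T/2)+\mathbb P_\lambda(N_{S^*}>T/2)=o(T^{a-1}).$$
So each divergence is at least $(1-o(1))\ln T$, and (6) completes the proof. ∎

## 5 Conclusion and Future Work

We have shown that the one-arm idea of Chen et al. (2020) does not depend on smoothness. For every decision set and reward, $\varepsilon^{-2}$ locally private users are worth about one noisy observation of one arm. This holds up to $O(\ln m)$ for minimax regret at long horizons, and up to a constant for the coefficient of $\ln T$.

The results have three limitations. Optimality is with respect to the worst dependence among arms, so a server that knows the arms are independent may do better. We assume $\varepsilon\le1$ and means bounded away from 0 and 1. Finally, neither Sim nor Algorithm 1 is claimed to be computationally efficient. It also remains open whether the factor $\ell$ in Theorem 2 is necessary, and which decision sets allow a polynomial start-up cost.

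## References

- Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *JACM*, 1997.
- Basu, D., Dimitrakakis, C., Tossou, A. Differential privacy for multi-armed bandits: What is it and what is its cost? arXiv:1905.12298, 2019.
- Chen, F., Rakhlin, A. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
- Chen, W., Wang, Y., Yuan, Y., Wang, Q. Combinatorial multi-armed bandit and its extension to probabilistically triggered arms. *JMLR*, 2016.
- Chen, X., Zheng, K., Zhou, Z., Yang, Y., Chen, W., Wang, L. (Locally) differentially private combinatorial semi-bandits. *ICML*, 2020.
- Duchi, J., Ruan, F. The right complexity measure in locally private estimation: It is not the Fisher information. *Ann. Statist.*, 2024.
- Edmonds, A., Nikolov, A., Ullman, J. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.
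- Elad, N., Kale, S., Naor, J. Online semidefinite programming. *ICALP*, 2016.
- Gajane, P., Urvoy, T., Kaufmann, E. Corrupt bandits for preserving local privacy. *ALT*, 2018.
- Graves, T., Lai, T. L. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- Hansen, O. H., Torgersen, E. N. Comparison of linear normal experiments. *Ann. Statist.*, 1974.
- Huber, M. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*, 2016.
- Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., Smith, A. What can we learn privately? *SIAM J. Comput.*, 2011.
- Kveton, B., Wen, Z., Ashkan, A., Szepesvári, C. Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*, 2015.
- Lattimore, T., Szepesvári, C. The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*, 2017.
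- Nacu, Ş., Peres, Y. Fast simulation of new coins from old. *Ann. Appl. Probab.*, 2005.
- Nguyên, T. T., et al. Collecting and analyzing data from smart device users with local differential privacy. arXiv:1606.05053, 2016.
- Pisier, G. Grothendieck's theorem, past and present. *Bull. AMS*, 2012.
- Ren, W., Zhou, X., Liu, J., Shroff, N. Multi-armed bandits with local differential privacy. arXiv:2007.03121, 2020.
- Rohde, A., Steinberger, L. Geometrizing rates of convergence under local differential privacy constraints. *Ann. Statist.*, 2020.
- Steinberger, L. Efficiency in local differential privacy. *Ann. Statist.*, 2024.
- Wang, K., et al. Cascading bandit under differential privacy. arXiv:2105.11126, 2021.

## Appendices

### A Proof of Lemma 1

**(a)** Draw $Z$ with density proportional to $e^{-z^2/2+|z|}$. Then draw a Poisson$(2|Z|)$ number of input signs, and accept $Z$ if all of them equal $\operatorname{sgn}Z$. The acceptance probability is $e^{xZ-|Z|}$, so an accepted value has law $N(x,1)$. A trial uses $2\,\mathbb E|Z|\le C$ signs in expectation and succeeds with probability at least $\mathbb Ee^{-2|Z|}\ge c$. Wald's identity bounds the total.

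**(b)** We use the following theorem of Huber (2016). Given $D>1$, $\eta>0$ and coins of unknown bias $p\le(1-\eta)/D$, one can generate a coin of bias exactly $Dp$ using at most $9.5D/\eta$ coins in expectation.

This lets us *amplify* signs. Fix $D>1$ and suppose the input signs have mean $y$ with $|Dy|\le4/5$. Multiply the bias $(1-y)/2$ by $2D/(D+1)$ and take the complement. This gives bias $(1+Dy)/(D+1)\ge1/(5(D+1))$. Multiplying by $(D+1)/2$ gives bias $(1+Dy)/2\le9/10$. We obtain a sign with mean $Dy$, at an expected cost bounded in terms of $D$.

We now use a power series, as in Nacu and Peres (2005). Let $\Phi$ be the standard normal distribution function, and let $\psi(y)=\sum_{k\ge1}a_ky^k$ be the inverse of $2\Phi-1$ near zero. Fix an absolute constant $\rho\in(0,1)$ such that the series represents $\psi$ on $[-\rho,\rho]$ and $\sum_kk|a_k|\rho^k\le1$.

By scaling an input and adding noise, we get a draw from $N(\rho\varepsilon x,1)$. Its sign has mean $y=2\Phi(\rho\varepsilon x)-1$, and $|y|\le\rho\sqrt{2/\pi}<4\rho/5$. Amplify to get signs with mean $y/\rho$. With probability $|a_k|\rho^k$, output $\operatorname{sgn}(a_k)$ times a product of $k$ independent such signs. With the remaining probability, output a fair sign. The result has mean $\psi(y)=\rho\varepsilon x$.

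Keep this sign with probability $\tanh(\varepsilon)/\varepsilon$, and otherwise replace it by a fair sign. Finally, amplify by $1/\rho$, which is allowed because $\tanh1<4/5$. The output has mean $x\tanh\varepsilon$, and every stage has bounded expected cost. ∎

### B Proof of Lemma 3

We first construct lifts that reveal little to every bounded query.

**Lemma 4.** *Any vectors $v_1,\dots,v_J\in\mathbb R^m$ have lifts $u_1,\dots,u_J$ with two properties. First, $u_j(A)=0$ whenever $v_j$ vanishes on $A$. Second, for every query $(S,f)$ and every $j_0$,*
$$\sum_{j\ge j_0}\langle\hat f,u_j\rangle^2\le8\pi\max_{i\in S}\sum_{j\ge j_0}v_{j,i}^2.$$

*Proof.* Put $c_{j,i}=\sum_{j'\ge j}v_{j',i}^2$. For $l\in\mathbb Z$, let
$$v^l_{j,i}=v_{j,i}\,\mathbf 1\{4^{l-1}<c_{j,i}\le4^l\},\qquad\sigma_{l,i}^2=\sum_j(v^l_{j,i})^2\le4^l.$$
With independent standard normals $\gamma_1,\dots,\gamma_J$, define
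$$Y_i^l=2^{-l}\sigma_{l,i}\operatorname{sgn}\Big(\sum_jv^l_{j,i}\gamma_j\Big)\in[-1,1],\qquad u_j(A)=\sqrt{\frac\pi2}\sum_l2^l\,\mathbb E[\gamma_j\chi_A(Y^l)].$$
Only finitely many $l$ contribute. Since $\mathbb E[\gamma_jY^l_i]=\sqrt{2/\pi}\,2^{-l}v^l_{j,i}$, the vector $u_j$ is a lift of $v_j$. If $v_j$ vanishes on $A$, then $\chi_A(Y^l)$ is independent of $\gamma_j$, so $u_j(A)=0$.

Let $\tilde f$ be the multilinear function that agrees with $f$ on $\{\pm1\}^S$. It is bounded by 1 on $[-1,1]^S$, and
$$\langle\hat f,u_j\rangle=\sqrt{\frac\pi2}\sum_l2^l\,\mathbb E[\gamma_j\tilde f(Y_S^l)].$$
Let $c_*=\max_{i\in S}c_{j_0,i}$. If $c_*=0$, the claim follows from the first property. Otherwise choose $l_0$ with $4^{l_0-1}<c_*\le4^{l_0}$.

For $l>l_0$ and $j\ge j_0$, the vector $Y^l_S$ is independent of $\gamma_j$, so these terms vanish. For each $l\le l_0$, Bessel's inequality gives $\sum_j\big(\mathbb E[\gamma_j\tilde f(Y^l_S)]\big)^2\le1$. By the triangle inequality, the Euclidean norm of $(\langle\hat f,u_j\rangle)_{j\ge j_0}$ is at most $\sqrt{\pi/2}\;2^{l_0+1}\le\sqrt{8\pi c_*}$. ∎

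*Proof of Lemma 3.*

**Step 1: separating scales.** This step keeps the final bound independent of the number of queries. Let $M=4m^2$ and $g_i(t)=\#\{s\le t:i\in S_s\}$. Define the level of query $s$ and the arms at scale $k\ge0$ by
$$k(s)=\Big\lfloor\log_M\min_{i\in S_s}g_i(s)\Big\rfloor,\qquad I_k(t)=\{i:M^k\le g_i(t)<M^{k+1}\}.$$
We use two facts.

- (F1) At most $mM^j$ queries have level below $j$. Indeed, each such query is among the first $M^j$ queries that contain one of its arms.
- (F2) If $s\le t$ and $S_s$ meets $I_k(t)$, then $k(s)\le k$.

Let $\mathcal T_k$ be the set of queries of level $k-1$ or $k$. By (F1), $|\mathcal T_k|\le mM^{k+1}$. By (F1) and (F2), each $i\in I_k(t)$ belongs to at least $M^k-mM^{k-1}\ge M^k/2$ queries of $\mathcal T_k$ by time $t$.

Define a positive semidefinite matrix $G^k_t$, supported on $I_k(t)\times I_k(t)$, as follows. For $v$ supported on $I_k(t)$,
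$$v^\top G_t^kv=\frac1{32\pi}\min_u\sum_{s\le t:\,k(s)\le k}2^{k-k(s)+1}\langle\hat f_s,u\rangle^2,$$
where $u$ ranges over the lifts of $v$ that vanish on all sets disjoint from $I_k(t)$.

Given any $v$, split it over the sets $I_k(t)$ and add the minimizing lifts $u^k$. Arms with $g_i(t)=0$ affect no query and can be ignored. By (F2), $\langle\hat f_s,u^k\rangle=0$ for $k<k(s)$. Since $\sum_{k\ge k(s)}2^{-(k-k(s)+1)}=1$, the Cauchy–Schwarz inequality and (1) give
$$H_t\preceq32\pi\sum_kG^k_t.\tag{8}$$
From now on fix $k$, write $G_t=G_t^k$, and put $\beta=M^k/m$.

**Step 2: an offline allocation.** Fix any $n$. We claim that there are numbers $y_{s,i}\ge0$, for $s\in\mathcal T_k\cap[n]$ and $i\in S_s$, with $\sum_iy_{s,i}\le1$ and
$$G_t\preceq\operatorname{diag}\big(\beta+w^*_i(t)\big)\quad\text{for all }t\le n,\qquad\text{where }w^*_i(t)=\sum_{s\le t}y_{s,i}.\tag{9}$$

Take positive semidefinite matrices $V_1,\dots,V_n$. Write the restriction of each $V_t$ to $I_k(t)\times I_k(t)$ as a sum of matrices $v_jv_j^\top$, list the vectors in order of $t$, and apply Lemma 4. The resulting lifts are admissible in the definition of $G_t$. Therefore
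$$\sum_t\langle G_t,V_t\rangle\le\frac14\sum_{s\le n:\,k(s)\le k}2^{k-k(s)+1}\max_{i\in S_s}\sum_{t\ge s}(V_t)_{ii}.$$
For queries in $\mathcal T_k$, the weight $2^{k-k(s)+1}$ is at most 4. By (F1), the other weights sum to at most
$$\sum_{j\ge2}2^{j+1}mM^{k-j+1}\le16mM^{k-1}=4\beta.$$
Hence
$$\sum_t\langle G_t,V_t\rangle\le\beta\sum_t\operatorname{tr}V_t+\sum_{s\in\mathcal T_k\cap[n]}\max_{i\in S_s}\sum_{t\ge s}(V_t)_{ii}=\max_y\sum_t\big\langle\operatorname{diag}(\beta+w^*(t)),V_t\big\rangle.$$
Apply the minimax theorem to the compact convex sets of allocations $y$ and of sequences $(V_t)$ with total trace 1. It gives one $y$ that works for all $(V_t)$, which is (9).

**Step 3: the online rule.** Maintain $z_{s,i}\ge0$ for $s\in\mathcal T_k$ and $i\in S_s$, starting from zero. Write
$$L_s=\sum_iz_{s,i},\qquad w_i=\sum_sz_{s,i},\qquad W=\operatorname{diag}(\beta+w_i).$$
At time $t$, repeat the following update while $G_t\not\preceq4W$.

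1. Take a unit top eigenvector $\phi$ of $W^{-1/2}G_tW^{-1/2}$. It is supported on $I_k(t)$.
2. For $i\in I_k(t)$, let $s(i)$ have the least load $L_s$ among the queries in $\mathcal T_k\cap[t]$ that contain $i$. Put $c_i=\exp(L_{s(i)}/8)$.
3. Increase each $z_{s(i),i}$ by $d_i$, where $d_i$ is proportional to $\phi_i^2/c_i$ and $\sum_id_i=1/m$.

**Step 4: bounding the loads.** Consider any finite initial sequence of updates, made at times at most $n$, and take $y$ from (9).

At an update at time $t$, put $r_i=(\beta+w_i^*(t))/(\beta+w_i)$. The top eigenvalue exceeds 4, so (9) gives $4\phi\phi^\top\preceq\operatorname{diag}(r)$. Testing on the vector $(\phi_i/r_i)_i$ yields $\sum_i\phi_i^2/r_i\le1/4$. Call $i$ *good* if $r_i\ge2$. By Markov's inequality, good arms carry at least half of the mass $\sum_i\phi_i^2$. Since $c_id_i$ is proportional to $\phi_i^2$,
$$\sum_ic_id_i\le2\sum_{i\text{ good}}c_id_i.\tag{10}$$

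For a good arm, $w_i+d_i\le w_i+\beta\le w_i^*(t)$. For each arm $i$, lay intervals of lengths $y_{s,i}$ end to end in order of $s$. A good increment occupies the interval $(w_i,w_i+d_i]$, which is covered by the intervals of queries $s\le t$ that contain $i$. For each such query, $c_i\le e^{L_s/8}$, and this remains true as loads grow. Different increments of arm $i$ occupy disjoint intervals. Summing over the updates, with the final loads on the right,
$$\sum_{\text{updates}}\ \sum_{i\text{ good}}c_id_i\le\sum_{s,i}y_{s,i}\,e^{L_s/8}\le\Psi,\qquad\text{where }\Psi=\sum_{s\in\mathcal T_k\cap[n]}e^{L_s/8}.\tag{11}$$

Since $e^x-1\le2x$ on $[0,1]$, an update raises $\Psi$ by at most $\frac14\sum_ic_id_i$. So (10) and (11) give $\Psi\le|\mathcal T_k\cap[n]|+\Psi/2$, that is,
$$\Psi\le2\,|\mathcal T_k\cap[n]|\le2mM^{k+1}.\tag{12}$$
Each update raises $\Psi$ by at least $1/(8m)$, so every loop terminates.

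When $s(i)$ is selected, at least $M^k/2$ queries have load at least $L_{s(i)}$. By (12), $c_i\le4mM=16m^3$. Hence all loads stay below $8\ln(16m^3)+1$.

**Step 5: combining the scales.** Run the rule for every $k$, with variables $z^k_{s,i}$, and set
$$x_{s,i}(t)=128\pi\Big(\frac1m+\sum_kz^k_{s,i}\Big).$$
Each query lies in two of the sets $\mathcal T_k$, so $\sum_ix_{s,i}(t)\le C\ell$. The matrices $G^k_t$ have disjoint supports, and each satisfies $G^k_t\preceq4W$ for its own $W$. For $i\in I_k(t)$ we have $\beta\le g_i(t)/m$. Together with (8), this gives the required bound on $H_t$. ∎

If there is only one super arm, every query contains every arm. Then (12) with $n=t$ gives $c_i\le2$, so the loads are bounded by an absolute constant and the factor $\ell$ disappears.

### C Proof of Theorem 3

Each super arm consists of the arms $1,\dots,d$ together with an arbitrary subset of the other $2d$ arms. Label these $4^d$ super arms by pairs $(v,a)$. Here $v\in\{\pm1\}^d$, and $a$ is the midpoint of one of $2^d$ equal subintervals of $[-d,d]$. Writing $\theta$ for $(\theta_1,\dots,\theta_d)$, define
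$$r_\mu(v,a)=\sum_{i\le d}\theta_i-|a-\langle v,\theta\rangle|.$$
This reward is monotone and has $B_1=4$. Its gaps satisfy
$$|a-\langle v,\theta\rangle|-d2^{-d}\le\Delta_\mu(v,a)\le|a-\langle v,\theta\rangle|.$$

**Upper bound.** Draw $v$ uniformly at random once, and let $B=\sqrt{2d\ln(dT)}$. Each user clips $\sum_{i\le d}v_i(2X_i-1)$ to $[-B,B]$ and reports a sign whose mean is $\kappa/B$ times the clipped value. This is $\varepsilon$-LDP.

By Hoeffding's inequality over $v$, the expected absolute clipping bias is at most $d\cdot2/(dT)=2/T$. After $t$ reports, the rescaled average has standard deviation at most $B/(\kappa\sqrt t)$ given $v$. Play $(v,a)$ with $a$ nearest to this average. The regret is at most
$$2d+\frac{2B\sqrt T}{\kappa}+2+Td2^{-d}\le\frac{C\sqrt{dT\ln T}}{\varepsilon}.$$

**Lower bound.** Let $\theta_1,\dots,\theta_d$ be independent and uniform on $\{\pm\gamma\}$, where $\gamma^2=d/(6\kappa^2T)\le1/6$. Give the other arms mean $1/2$, and fix a one-arm algorithm.

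Flipping $\theta_i$ changes the law of the history by a KL divergence of at most $3\kappa^2\gamma^2$ times the expected number of reports on $i$. By the Pinsker and Jensen inequalities, the total variation distance, averaged over $i$ and $\theta$, is at most $\sqrt{3\kappa^2\gamma^2T/(2d)}=1/2$. So every estimator of $\theta$ gets at least $d/4$ coordinates wrong in expectation.

Condition on the history and on the action $(v,a)$ of some round. The coordinates of $\theta$ remain independent, because each report involves only one of them. Let $\theta'$ be a conditionally independent copy of $\theta$. It is an estimator, so $\mathbb E\|\theta-\theta'\|_1\ge\gamma d/2$. The differences $\theta_i-\theta_i'$ are conditionally independent and symmetric, so Khintchine's inequality gives
$$\mathbb E|a-\langle v,\theta\rangle|\ge\frac12\,\mathbb E|\langle v,\theta-\theta'\rangle|\ge\frac{\mathbb E\|\theta-\theta'\|_2}{2\sqrt2}\ge\frac{\mathbb E\|\theta-\theta'\|_1}{2\sqrt{2d}}\ge\frac{\gamma\sqrt d}{4\sqrt2}.$$
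Sum over the $T$ rounds, and use $\kappa\le\varepsilon/2$ and $T\le2^d$. The regret, averaged over $\theta$, is at least $d\sqrt T/(7\varepsilon)-d$. ∎
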